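# One Network for All Conditionals

Claude

*Autonomous unpublished manuscript*

## Abstract

The integration trick of Li and Kluger turns one partial derivative of a monotone network into an exactly normalized conditional density. Since all $n$ partial derivatives of that network are positive, it offers a conditional for every coordinate. We determine when these $n$ conditionals come from a joint density. For an analytic network of any architecture, this happens exactly when its function is a read-once composition of univariate maps and **phase gates**, which are ratios of multi-affine polynomials written in angular coordinates. The joint density is then an explicit product. Geometrically, this classifies the analytic hexagonal $(n+1)$-webs of hypersurfaces in every dimension $n$. For fully connected positive-weight sigmoid networks of any depth, only ridge functions qualify. Finally, we construct a density for which $K$ monotone networks, however large, can fit essentially only $K$ of the $n$ conditionals.

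## 1. Introduction

A multivariate density can be described by one-dimensional conditionals in two ways. Autoregressive conditionals always define a joint density, but they fix an order of the coordinates. Full conditionals $\nu_j(x_j\mid x_{-j})$ need no order and allow any set of missing values to be imputed by Gibbs sampling, but they may contradict one another.

The Neural Inverse Transform Sampler (Li & Kluger, 2022) takes the first route. Its basic unit, the probabilistically normalized network (PNN), is a positive-weight sigmoid network that is differentiated in one input and normalized by two evaluations. Each coordinate receives its own PNN. However, Lemma 1 of that paper makes *every* partial derivative positive, and its Lemma 3 normalizes along *every* coordinate line. A single PNN therefore supplies all the updates of a Gibbs sampler, each with an exact likelihood and an inverse transform sampler. We ask: **when are these the conditionals of a joint density, and which densities arise?**

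**Contributions.** We classify all analytic functions with this property and give their joint densities (Theorem 1). We decide which fully connected PNNs have it (Theorem 2). We also show that one network per coordinate is necessary in the worst case, even if the conditionals may be approximate and mutually inconsistent (Theorem 3).

## 2. Shared Probabilistically Normalized Networks

Let $\Omega=\prod_{j=1}^n[A_j,B_j]$. A **potential** is a real function $F$, analytic near $\Omega$, whose partial derivatives $F_j=\partial_jF$ are positive on $\Omega$. All proofs are in Appendix A.

### 2.1 Modeling All Conditionals with One Potential

The integration trick in direction $j$ gives

$$\nu_j(x_j\mid x_{-j})=\frac{F_j(x)}{F(B_j,x_{-j})-F(A_j,x_{-j})}.\tag{1}$$

We call $F$ **compatible** if $\nu_1,\dots,\nu_n$ are the full conditionals of a positive continuous density $p_F$. Equivalently, $F_j/p_F$ is independent of $x_j$ for each $j$.

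**Lemma 1.** *A potential is compatible if and only if*

$$\partial_j\partial_k\log(F_j/F_k)=0\qquad\text{for all }j\ne k.\tag{2}$$

*In that case $p_F$ is unique and analytic.*

Condition (2) is preserved by freezing variables, and by increasing reparametrizations of the output or of individual inputs.

### 2.2 Building Compatible Potentials

**Univariate maps.** Every potential $\varphi$ of one variable is compatible, with $p_\varphi\propto\varphi'$.

**Phase gates.** Suppose that

$$\Phi(\theta)=\sum_{\epsilon\in\{-1,1\}^k}a_\epsilon\, e^{\mathrm i\,\epsilon\cdot\theta},\qquad a_\epsilon\in\mathbb C,\tag{3}$$

has no zero on a box. If a continuous branch $H=\arg\Phi$ is a potential there, we call it a phase gate.

Addition is the phase gate with $\Phi=e^{\mathrm i(\theta_1+\theta_2)}$. In general, $\Phi/\prod_j\cos\theta_j=Q+\mathrm iP$, where $P,Q$ are real polynomials in the variables $\tan\theta_j$ that are multi-affine (of degree at most one in each variable). Thus $\tan H=P/Q$. The angular form remains valid where these tangents are infinite.

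**Lemma 2.** *A phase gate is compatible, with $p_H\propto|\Phi|^{-2}$. If $G$ and $H$ are any compatible potentials, then so is $F(x)=G(H(x_S),x_{S^c})$, with $p_F\propto p_G(H(x_S),x_{S^c})\,p_H(x_S)$.*

## 3. The Shared Inverse Transform Sampler

### 3.1 A Compatible Potential is a Tree of Phase Gates

A **read-once formula** is a tree of operations in which each variable labels exactly one leaf.

**Theorem 1.** *(Classification) A potential is compatible if and only if it is computed on all of $\Omega$ by a read-once formula of univariate potentials and phase gates. Its joint density is*

$$p_F\ \propto\prod_{\text{univariate nodes}}\varphi'\ \prod_{\text{phase gates}}|\Phi|^{-2},\tag{4}$$

*with each factor evaluated at the inputs of its node.*

The main step is a rigidity statement. If $n\ge3$ and $F$ has no nontrivial decomposition $G(H(x_S),x_{S^c})$, then (2) forces $F$ to be a single phase gate up to univariate reparametrizations. Only finitely many parameters remain.

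To prove this, we attach to each pair of variables a point in a plane over a function field. The three points of every triangle turn out to be collinear. A coloring argument then puts all the points on one line, and the slope of that line determines the reparametrizations.

### 3.2 A Compatible Dense PNN is a Ridge Function

A **dense PNN** has the architecture of Li and Kluger: one or more fully connected layers with activation $\sigma(z)=1/(1+e^{-z})$, followed by a linear output. All weights are strictly positive, and the biases are arbitrary.

**Theorem 2.** *(Dense networks) A dense PNN of any width and depth is compatible if and only if its first weight matrix has rank one. In that case $F=\varphi(w\cdot x)$ and $p_F\propto\varphi'(w\cdot x)$.*

This holds for every choice of parameters, with no genericity assumption. Section 5 gives other architectures that are compatible by construction.

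### 3.3 A Shared PNN is Not a Universal Density Estimator

One could give up compatibility and simply train the conditionals (1) to match those of a target density $\mu$. Define the error in coordinate $j$ by

$$\Delta_j(\mu,F)=\mathbb E_{x\sim\mu}\,\mathrm{TV}\big(\mu(\cdot\mid x_{-j}),\,\nu_j(\cdot\mid x_{-j})\big)\in[0,1].$$

**Theorem 3.** *(One network per coordinate is necessary) For every $n\ge2$ and $0<\varepsilon<1$, there is a positive analytic density $\mu$ on $[0,1]^n$ with the following properties.*

*(a) For any potentials $F^{(1)},\dots,F^{(K)}$ and any assignment $a$ of coordinates to them,*

$$\sum_{j=1}^n\Delta_j\big(\mu,F^{(a(j))}\big)\ge n-K-\varepsilon .$$

*(b) Every compatible potential satisfies $\mathrm{TV}(\mu,p_F)\ge1-\varepsilon$.*

For $K\le n$, the value $n-K$ is optimal. Indeed, adding a large multiple of $\sum_{k\ne j}x_k$ to the $j$th conditional cdf of $\mu$ gives a potential with $\Delta_j=0$.

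## 4. Related Work

**Monotone networks.** Chilinski & Silva (2018) also obtain densities by differentiating monotone networks. Mikulincer & Reichman (2022) prove lower bounds on the size and depth of monotone networks. The obstruction in Theorem 3 persists at every size and depth.

**Conditional specification.** Compatibility goes back to Besag (1974) and Arnold & Press (1989), and Lemma 1 is their criterion applied to (1). Heckerman et al. (2000) and Schlesinger et al. (2026) learn full conditionals that need not be compatible.

**Webs and quasigroups.** For $n=2$, equation (2) is Saint-Robert's classical criterion for $F=\varphi(u(x_1)+v(x_2))$. It characterizes hexagonal planar 3-webs (see Pereira & Pirio, 2011). For general $n$, it says that the web formed by the coordinate hyperplanes and the level sets of $F$ is hexagonal, a notion studied by Blaschke & Bol (1938), Bartsch (1951) and Goldberg (1988).

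We claim no novelty for the multi-affine examples. Nor do we claim priority for the local case $n=3$, which may be contained in the older literature on webs of surfaces. We know of no classification for general $n$. The closest result in all arities that we know is Zaslavsky's (2004): a multary quasigroup is isotopic to an iterated group if all its three-variable restrictions are. Theorem 1 describes, in the analytic setting, what happens when only the two-variable restrictions are assumed to be group laws.

**Borrowed techniques.** We use the separability criterion of Leontief (1947); see also Akivis & Goldberg (2000). The facts about Schwarzian derivatives are standard (Ovsienko & Tabachnikov, 2005). Lemma 6 is a variant of the coloring theorem of Gallai (1967), and its induction is modeled on Gyárfás & Simonyi (2004). Reading a network's weights from its complex singularities is an idea of Fefferman (1994).

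## 5. Examples

**Trees of PNNs.** Place sums at the nodes of a binary tree and one-dimensional PNNs on its edges. The resulting sparse network is compatible for all parameter values.

For a subformula $G$, let $m_G$ be the density of the pushforward under $G$ of its unnormalized product (4). Then

$$m_{x_j}=\mathbf 1_{[A_j,B_j]},\qquad m_{\varphi\circ G}=m_G\circ\varphi^{-1},\qquad m_{G+\tilde G}=m_G*m_{\tilde G}.$$

The $n$-dimensional partition function $\int m_F$ thus reduces to $n-1$ one-dimensional convolutions.

**Resolvents.** Let $M$ be symmetric positive definite with negative off-diagonal entries, and let $b$ be a positive vector. On $[0,1]^n$, put

$$R=(M+\operatorname{diag}x)^{-1},\qquad y=Rb,\qquad F=-b^{\mathsf T}Rb .$$

The entries of $R$ are positive, so $F_j=y_j^2>0$. By Cramer's rule, $F=P/Q$ with $P$ and $Q=\det(M+\operatorname{diag}x)$ multi-affine. Since $P_jQ-PQ_j$ is independent of $x_j$, the potential $F$ is compatible, with

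$$p_F\propto\det(M+\operatorname{diag}x)^{-2}.$$

For generic $(M,b)$, the functions $F_{jk}/(F_jF_k)=-2R_{jk}/(y_jy_k)$, $j<k$, are all distinct, so $F$ has no nontrivial decomposition. Theorem 1 therefore needs gates of every arity.

## 6. Conclusion

A single analytic monotone network supplies all the conditionals of a joint density exactly when it computes a tree of phase gates and univariate maps. This class contains tree-structured and determinantal models, but it meets the dense sigmoid architecture only in ridge functions. For general densities, the integration trick requires a separate potential for each full conditional.

## A. Proofs

### A.1 Trees of Phase Gates are Compatible

*Proof.* (Lemma 1) The ratio $F_j/p$ is independent of $x_j$ exactly when $\partial_j\log p=\partial_j\log F_j$. Such a $p$ exists for all $j$ simultaneously if and only if the form $\sum_j(\partial_j\log F_j)\,dx_j$ is closed, which is (2). Its primitive is analytic and unique up to a constant. ∎

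*Proof.* (Lemma 2) For a phase gate, $H_j|\Phi|^2=\operatorname{Im}(\bar\Phi\,\partial_j\Phi)$. This is independent of $\theta_j$ because $\partial_j^2\Phi=-\Phi$.

For a substitution, the ratio $F_j/(p_Gp_H)$ equals $(G_1/p_G)(H_j/p_H)$ if $j\in S$, where $G_1$ is the derivative in the first argument. It equals $(\partial_{x_j}G/p_G)/p_H$ otherwise. In both cases it is independent of $x_j$. ∎

### A.2 Compatible Potentials are Trees of Phase Gates

**Lemma 3.** *Let $H(x)$ be a potential, and let $f(x,u)$ be analytic on a product of boxes, with $\nabla_xf$ parallel to $\nabla H$. Then $f=g(H(x),u)$ for an analytic $g$.*

*Proof.* $H$ maps the main diagonal of its box diffeomorphically onto its range. Define $g$ by requiring the identity on that diagonal. Using $H$ as a local coordinate shows that the identity holds near an interior diagonal point. By analyticity it holds everywhere. ∎

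Now let $F$ satisfy (2). We work in the fraction field $\mathbb K$ of the analytic functions on $\Omega$, so equalities are identities of functions. For $j\ne k$, define

$$D_j=\frac{1}{F_j}\partial_j,\qquad c_{jk}=\frac{F_{jk}}{F_jF_k}=\frac{D_jF_k}{F_k},\qquad e_{jk}=\frac{D_j^3F_k}{F_k}=(D_j+c_{jk})^2c_{jk}.$$

Direct differentiation gives

$$[D_j,D_k]=c_{jk}(D_j-D_k),\qquad \partial_j\partial_k\log F_j=F_jF_k\,(D_jc_{jk}+c_{jk}^2).$$

By the second identity, (2) says that $c_{jk}$ lies in the kernel of $D_j-D_k$. By the first, this kernel is closed under $D_j$. Hence

$$e_{jk}=e_{kj},\qquad (D_j-D_k)c_{jk}=(D_j-D_k)e_{jk}=0.\tag{5}$$

Label each edge $jk$ of the complete graph on $\{1,\dots,n\}$ by the point $z_{jk}=(c_{jk},e_{jk})\in\mathbb K^2$. Call a triangle **rainbow** if its three labels are distinct.

**Lemma 4.** *Let $j,k,l$ be distinct.*

*(a) If $c_{jk}=c_{jl}$, then $z_{jk}=z_{jl}$.*

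*(b) The three labels of $jkl$ lie on a line $e+2sc+t=0$ with $s,t\in\mathbb K$.*

*(c) For any such line, the functions $\eta_j=D_js-t$ satisfy*

$$(c_{kl}-c_{jk})\,\eta_j=(c_{jl}-c_{jk})\,\eta_k.\tag{6}$$

*If the triangle is rainbow, then $\eta_j=\eta_k=\eta_l=0$.*

*Proof.* Part (a) follows from the formula for $e_{jk}$. For the rest, take the triangle $123$ and write $z_{23}=(a,\alpha)$, $z_{13}=(b,\beta)$, $z_{12}=(c,\gamma)$.

Put $U=F_1$ and $V=F_2$, and let a prime denote $D_3$. The operators $\bar\partial_1=\partial_1-UD_3$, $\bar\partial_2=\partial_2-VD_3$ and $D_3$ commute, since they are coordinate derivatives when $x_3$ is replaced by $F$. The identity $\partial_1V=\partial_2U$ reads

$$\bar\partial_1V-\bar\partial_2U+UV'-VU'=0.$$

Applying $D_3$ once, and then three times, gives

$$\partial_1(V')=\partial_2(U'),\qquad \partial_1(V''')+2U'V'''=\partial_2(U''')+2V'U'''.$$

Substitute $V'=aV$, $U'=bU$, $V'''=\alpha V$, $U'''=\beta U$, and divide by $UV$. After adding $2ab$ to both sides of the first equation, we obtain

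$$D_1a+(c+2b)a=D_2b+(c+2a)b,\tag{7}$$

$$D_1\alpha+(c+2b)\alpha=D_2\beta+(c+2a)\beta.\tag{8}$$

The three cyclic versions of (8) sum to

$$\alpha(b-c)+\beta(c-a)+\gamma(a-b)=0.$$

So the labels are collinear, and by (a) the line can be taken nonvertical. This proves (b).

Next insert $\alpha=-2sa-t$ and $\beta=-2sb-t$ into (8). By (7), the result is

$$2a\eta_1-2b\eta_2+(D_1-D_2)t=0.$$

Applying $D_1-D_2$ to $\gamma+2sc+t=0$ and using (5) gives $(D_1-D_2)t=-2c(\eta_1-\eta_2)$. This proves (6).

In a rainbow triangle, $a,b,c$ are distinct by (a). The cyclic versions of (6) then give

$$\eta_1=\frac{b-c}{a-c}\cdot\frac{c-a}{b-a}\cdot\frac{a-b}{c-b}\,\eta_1=-\eta_1 .$$

Thus $\eta_1=0$, and likewise $\eta_2=\eta_3=0$. ∎

**Lemma 5.** *If the triangles $vjk$, $vjl$ and $vkl$ are rainbow, then $z_{vj},z_{vk},z_{vl}$ are collinear.*

*Proof.* Rename $j,k,l$ as $1,2,3$, let a prime denote $D_v$, and put $L_sX=X'''+2sX'+s'X$. By Lemma 4, each triangle $vab$ has a line with coefficients $(s_{ab},s_{ab}')$. This means that $L_{s_{ab}}$ annihilates $F_a$ and $F_b$.

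Suppose the three points are not collinear. Then $s_{12},s_{13},s_{23}$ are distinct. So are the functions $g_a=F_a'/F_a=c_{va}$. Restrict to a segment in direction $v$ on which all these functions are analytic and the differences within each triple have no zeros.

If $L_sX=L_{\tilde s}X=0$, then $(s-\tilde s)X^2$ is constant. With $r_a=1/F_a$, there are therefore nonzero constants $\lambda_a$ such that

$$s_{13}-s_{12}=\lambda_1r_1^2,\qquad s_{12}-s_{23}=\lambda_2r_2^2,\qquad s_{23}-s_{13}=\lambda_3r_3^2.$$

Thus $\sum_a\lambda_ar_a^2=0$. Differentiating gives $\sum_a\lambda_ar_a^2g_a=0$, and hence

$$\lambda_1r_1^2(g_1-g_2)=\lambda_3r_3^2(g_2-g_3).\tag{9}$$

The expression $\langle X,Y\rangle=XY''+X''Y-X'Y'+2sXY$ has derivative $XL_sY+YL_sX$, so it is constant on pairs of solutions. Expansion shows that

$$\Big(\frac{X'}X-\frac{Y'}Y\Big)^2=-\frac{\langle X,X\rangle}{X^2}+\frac{2\langle X,Y\rangle}{XY}-\frac{\langle Y,Y\rangle}{Y^2}.$$

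Consequently $(g_a-g_b)^2=Q_{ab}(r_a,r_b)$ for a quadratic form $Q_{ab}$ with constant coefficients. Squaring (9) gives

$$\lambda_1^2r_1^4\,Q_{12}=\lambda_3^2r_3^4\,Q_{23}.$$

The point $[r_1:r_2:r_3]$ is nonconstant because $g_1\neq g_2$. So the last identity holds on the whole smooth complex conic $\sum_a\lambda_ar_a^2=0$. On that conic, $r_3^4$ has eight zeros counted with multiplicity, and none is a zero of $r_1$. They must all be zeros of $Q_{12}$. A quadratic form has only four zeros on the conic unless it vanishes there identically. Hence $g_1=g_2$, a contradiction. ∎

A vertex set $S$ is a **module** if $z_{lj}=z_{lk}$ whenever $j,k\in S$ and $l\notin S$. For a line $\ell\subset\mathbb K^2$, let $\Gamma_\ell$ be the spanning subgraph of edges whose labels lie off $\ell$.

Every component of $\Gamma_\ell$ is a module. Indeed, if $jk$ is one of its edges and $l$ is outside it, then $z_{lj},z_{lk}\in\ell$. If these two points were distinct, collinearity would put $z_{jk}$ on $\ell$. In particular, all edges between two given components carry the same label.

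**Lemma 6.** *For $n\ge2$, the graph $\Gamma_\ell$ is disconnected for some line $\ell$.*

*Proof.* We use only the collinearity of triangles and the conclusion of Lemma 5. Both pass to subsets of vertices, so we may induct on $n$. The case $n=2$ is trivial.

Delete a vertex $v$, and choose a line $\ell$ that splits the remaining vertices into at least two components. Call $j$ *bad* if $z_{vj}\notin\ell$. If some component has no bad vertex, then $\ell$ still works. Otherwise we find a line $\ell'$ containing every $z_{vj}$, so that $v$ is isolated in $\Gamma_{\ell'}$.

*Case 1: some $k$ is not bad.* Let $C$ be its component, and put $\zeta=z_{vk}$. For any bad $j\notin C$, the triangle $vjk$ forces $z_{jk}=\zeta$. Hence every edge from $C$ to another component has label $\zeta$.

Choose bad vertices $k'\in C$ and $j'\notin C$, and let $\ell'$ join $\zeta$ to $z_{vk'}$. The triangles $vk'j$ put $z_{vj}$ on $\ell'$ for all $j\notin C$. Since $z_{vj'}\ne\zeta$, the triangles $vj'l$ then put $z_{vl}$ on $\ell'$ for all $l\in C$.

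*Case 2: every vertex is bad.* We may assume the $z_{vj}$ are not all equal. Then $z_{vj}\ne z_{vk}$ for some $j,k$ in different components. Let $\ell'$ join these two points. It contains $z_{jk}$.

If $l$ is in the component of $j$, then $z_{lk}=z_{jk}\ne z_{vk}$, so $z_{vl}\in\ell'$. The component of $k$ is handled in the same way. If $l$ is in a third component and $z_{vl}\notin\ell'$, then $vjk$, $vjl$ and $vkl$ are all rainbow, contradicting Lemma 5. ∎

*Proof.* (Theorem 1) Lemma 2 gives sufficiency and formula (4). We prove necessity by induction on $n$, the case $n=1$ being trivial. For $n=2$, equation (2) gives $F_1/F_2=u'(x_1)/v'(x_2)$ with $u',v'>0$, so $F=\varphi(u+v)$ by Lemma 3. Let $n\ge3$.

**Step 1: decomposition.** Suppose there is a module $S$ with $1<|S|<n$. For $j,k\in S$ and $l\notin S$,

$$\partial_l\log(F_j/F_k)=F_l\,(c_{lj}-c_{lk})=0.$$

Let $H(x_S)$ be $F$ with the other variables frozen. Lemma 3 gives $F=G(H(x_S),x_{S^c})$ for a potential $G$.

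The restriction $H$ satisfies (2). Freezing all but one variable of $S$ shows that $G$ satisfies (2) on a sub-box, and hence everywhere. Induction applies to both. We may therefore assume there is no such module.

**Step 2: a common line.** The components given by Lemma 6 are now singletons, so all labels lie on one line. The labels are not all equal, so by Lemma 4(a) some two adjacent edges have different $c$. The line therefore has the form $e+2sc+t=0$.

We claim that every $\eta_j=D_js-t$ vanishes. If $\eta_j\ne0$ and $\eta_k=0$, then (6) gives $c_{kl}=c_{kj}$ for all other $l$. The complement of $\{k\}$ would then be a module. If no $\eta_j$ vanishes, then no triangle is rainbow, and (6) shows that two equal labels in a triangle force the third to agree. All labels would then coincide. This proves the claim, so

$$D_1s=\dots=D_ns,\qquad e_{jk}+2sc_{jk}+D_ks=0.\tag{10}$$

**Step 3: separating the variables.** Write $\{f\}=f'''/f'-\frac32(f''/f')^2$ for the Schwarzian derivative, and $\{F\}_j$ for the Schwarzian in $x_j$. We use the chain rule $\{g\circ f\}=(\{g\}\circ f)\,f'^2+\{f\}$ and its infinitesimal form $\partial_k\{F\}_j=F_j^2\,D_j^3F_k$. Set

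$$q_j=\{F\}_j+sF_j^2.\tag{11}$$

For $k\ne j$, equation (10) gives $\partial_kq_j=F_j^2F_k(e_{jk}+2sc_{jk}+D_ks)=0$. So on a small box where $s$ is analytic, $q_j$ depends only on $x_j$.

On that box we also have

$$q_j=\{F\}_j+\big(q_k-\{F\}_k\big)F_j^2/F_k^2.$$

Freezing $x_{-j}$ on the right extends $q_j$ analytically to all of $[A_j,B_j]$. Then (11) extends $s$ analytically to $\Omega$, and (10) and (11) persist. By Lemma 3, $s=q_0(F)$ for an analytic $q_0$.

**Step 4: the phase gate.** For $j=0,\dots,n$, take real solutions $h_1,h_2$ of $h''+\frac12q_jh=0$ with Wronskian one, and let $\theta_j=\arg(h_1+\mathrm ih_2)$. Then $\theta_j'>0$ and $\{\theta_j\}+2\theta_j'^2=q_j$.

Define a compatible potential $H$ by

$$H(\theta_1(x_1),\dots,\theta_n(x_n))=\theta_0(F(x)).$$

By the chain rule, (11) becomes $\{H\}_j+2H_j^2=2$.

Put $\Phi=p_H^{-1/2}e^{\mathrm iH}$. As a function of its $j$th variable, $\Phi$ is a constant multiple of $H_j^{-1/2}e^{\mathrm iH}$. Therefore

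$$\partial_j^2\Phi=-\big(\tfrac12\{H\}_j+H_j^2\big)\Phi=-\Phi .$$

Solving these equations one variable at a time gives the form (3). Thus $H=\arg\Phi$ is a phase gate, and $F=\theta_0^{-1}\circ H(\theta_1,\dots,\theta_n)$. ∎

### A.3 Compatible Dense PNNs are Ridge Functions

*Proof.* (Theorem 2) Sufficiency follows from Lemma 2. Suppose now that $F$ is compatible and that two first-layer weight vectors are not parallel.

Freeze all but two inputs $x,y$, chosen so that those vectors remain nonparallel. Replacing $F$ by $\sigma(F)$, we may assume there are at least two sigmoid layers. Equation (2) extends to $\mathbb R^2$ by analyticity, so

$$g(y)F_x=f(x)F_y\tag{12}$$

for positive analytic functions $f,g$ on $\mathbb R$.

**Continuation.** Starting from $\mathbb C^2$, remove layer by layer the points where a preactivation is a pole of $\sigma$. Each step removes a proper analytic subset from a connected open set. This leaves a connected open set $\mathcal U\supset\mathbb R^2$ on which $F$ is holomorphic.

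For $x$ in any fixed complex disc centered at zero and $y$ real and sufficiently large, all first-layer activations are close to $1$. Hence $(x,y)\in\mathcal U$. The formula $f=g(y)F_x/F_y$ therefore extends $f$ meromorphically to $\mathbb C$. The same holds for $g$, and (12) persists on $\mathcal U$.

**Pole lines.** A first-layer neuron $\sigma(w_1x+w_2y+b)$ has poles on infinitely many parallel lines $\rho x+y=\kappa$, where $\rho=w_1/w_2>0$. We claim that each such line satisfies

$$f(x)=\rho\,g(\kappa-\rho x).\tag{13}$$

Suppose not, and put $\zeta=\rho x+y-\kappa$. Choose a point of the line that lies on no other pole line, and at which $f,g$ are holomorphic and $\rho g-f\ne0$. The vector field $g\partial_x-f\partial_y$ is transverse to the line there. So there are local holomorphic coordinates $(\tau,\zeta)$ in which (12) reads $\partial_\zeta F=0$.

Every pole of $\sigma$ has residue $1$, and all weights are positive. Each second-layer preactivation is therefore $r/\zeta+O(1)$ for some constant $r>0$. As $\zeta\to0$ in the sector $|\arg\zeta|<\pi/4$, all second-layer activations tend to $1$, uniformly for $\tau$ in a small disc.

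Hence the product of that disc with a small sector lies in $\mathcal U$, and $F$ tends there to a limit independent of $\tau$. Since $\partial_\zeta F=0$, the function $F$ is constant on an open subset of $\mathcal U$. This is impossible, so (13) holds.

**Comparing slopes.** Applying (13) to two parallel pole lines shows that $g$ is periodic. Now take pole lines with slopes $\rho\ne\tilde\rho$, meeting at $(x_0,y_0)$. They give

$$\rho\,g(y_0+\rho u)=\tilde\rho\,g(y_0+\tilde\rho u).$$

Comparing Laurent coefficients yields $g(y)=C/(y-y_0)$ with $C\ne0$. This function is not periodic, a contradiction. ∎

### A.4 Shared PNNs are Not Universal

Divide $[0,1]^2$ into a grid of open cells. Two cells are *concordant* if one is strictly above and to the right of the other. They are *discordant* if one is strictly above and to the left. A *chain* is a set of pairwise concordant cells.

Fix a potential $F$ and $0<\delta<1$. A cell is *good* if it contains a point such that, along both the horizontal and the vertical line through that point, the cell accounts for at least a fraction $\delta$ of the total increment of $F$.

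**Lemma 7.** *The good cells can be divided into a neutral, a positive and a negative class with the following properties. A chain contains at most one neutral cell. A chain of positive cells, all discordant with one further positive cell, has at most $8/\delta^3$ members. The same holds for negative cells.*

*Proof.* Choose a witnessing point $(x_a,y_a)$ in each good cell $a$. Let $v_a=F(x_a,y_a)$, and let $L_a$ be the larger of the total increments of $F$ along the two lines through that point.

Moving horizontally and then vertically gives $|v_a-v_b|\le L_a+L_b$. So the intervals $[v_a-L_a,v_a+L_a]$ meet pairwise and have a common point. Subtracting a constant from $F$, we take it to be $0$. Then $|F|\le2L_a$ on both lines through $(x_a,y_a)$.

Let $J_a$ be the image under $F$ of the part inside $a$ of a line attaining $L_a$. This interval lies in $[-2L_a,2L_a]$ and has length at least $\delta L_a$. Concordant cells have disjoint intervals. Classify $a$ according to whether $J_a$ contains $0$, is positive, or is negative. The claim about neutral cells follows.

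Let $a,b$ be discordant positive cells. One of the points $(1,y_b)$ and $(x_b,1)$ dominates all of $a$ coordinatewise, so

$$\delta L_a\le\sup J_a\le2L_b.$$

Symmetrically, $\delta L_b\le2L_a$. For a chain of such cells $a$, the intervals $J_a$ are therefore disjoint, lie in $[0,4L_b/\delta]$, and have length at least $\delta^2L_b/2$. There are at most $8/\delta^3$ of them. For negative cells, apply this argument to $-F(1-x,1-y)$. ∎

*Proof.* (Theorem 3) Put $\delta=\varepsilon/(2n^2)$, choose an integer $m\ge38/\delta^4$, and let $M=m^{n+1}$. Let $d_0(u),\dots,d_n(u)$ be the first $n+1$ base-$m$ digits of $u$. Let $\mu$ be uniform on the set $E$ defined by the following congruences modulo $m$:

$$\sum_jd_0(x_j)\equiv0,\qquad d_r(x_r)\equiv\sum_{j\ne r}d_r(x_j)\quad(r=1,\dots,n).$$

Almost every axis-parallel line meets $E$ in exactly one grid interval of length $1/M$.

**Structure of a slice.** Freeze all coordinates except $x_j,x_k$. The slice of $E$ consists of $M$ equally likely cells. Divide them into *blocks* of $M/m$ cells according to $d_0(x_j)$. The integer $d_0(x_j)+d_0(x_k)$ takes at most two values, which divide the blocks into at most two *groups*. Cells in different blocks of one group are discordant.

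Fixing all digits of $x_j$ except $d_j$ also fixes those digits of $x_k$. The integer $d_j(x_j)-d_j(x_k)$ takes at most two values, and each value gives a chain. So the slice is a union of at most $2M/m$ chains, each inside a block.

**Counting good cells.** For any potential, Lemma 7 allows at most $2M/m$ neutral cells in these chains. For each sign and each group, either the good cells of that sign lie in one block, or every chain of the group contains at most $8/\delta^3$ of them. The fraction of good cells is therefore at most

$$\frac2m+\frac4m+\frac{32}{m\delta^3}\le\delta .$$

Let $g_j(x)$ be the probability that $\nu_j(\cdot\mid x_{-j})$ assigns to the grid interval containing $x_j$. We have shown that, whenever $\nu_j$ and $\nu_k$ come from the same potential,

$$\mu\big(\min(g_j,g_k)\ge\delta\big)\le\delta,\qquad\text{and hence}\qquad\mathbb E_\mu\min(g_j,g_k)\le2\delta.\tag{14}$$

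**Part (a).** If $S$ is the set of coordinates assigned to one potential, then

$$\sum_{j\in S}g_j\le1+\sum_{\{j,k\}\subset S}\min(g_j,g_k).$$

Also $\Delta_j\ge1-\mathbb E_\mu g_j$. Summing and using (14) gives $\sum_j\Delta_j\ge n-K-n^2\delta=n-K-\varepsilon/2$.

**Part (b).** For compatible $F$, let $E'=E\cap\{\min(g_1,g_2)<\delta\}$. Then $\mu(E')\ge1-\delta$ by (14). Conditioning on $x_{-j}$ shows that $p_F(E\cap\{g_j<\delta\})\le\delta$, so $p_F(E')\le2\delta$. Hence $\mathrm{TV}(\mu,p_F)\ge1-3\delta$.

**Smoothing.** We have $\Delta_j(\mu,F)=\mathrm{TV}(\mu,\mu_{-j}\nu_j)$, where $\mu_{-j}$ is the marginal of $x_{-j}$. This is $2$-Lipschitz in $\mu$ for total variation, uniformly in $F$. Replacing $\mu$ by a positive polynomial density within total variation $\varepsilon/(4n)$ gives both stated bounds. ∎
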